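# Limits of Step-Size Tuning in Online Topology Identification from Vector Autoregressive Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TISO algorithm of Zaman et al. estimates a causality graph by taking one proximal gradient step per sample. This paper asks how small its static regret can be made by choosing the step sizes. Any deterministic, data-dependent rule is allowed, provided that the steps do not increase. The data are bounded, and the regressors excite all directions within a window of length proportional to $t^\theta$ after each time $t$, where $0\le\theta\le1$. The lower bounds require at least four time series, suitable excitation constants, and a regularization parameter $\lambda$ below a fixed threshold. For a known horizon $T$, the optimal regret is of order $\log T$ if $\theta\le 1/2$ and $T^{1-1/(2\theta)}$ otherwise. If one rule must serve all horizons and $\lambda=0$, the optimal growth rate is $\log T$ for $\theta\le1/2$, $T^{2\theta-1}$ for $1/2<\theta<1$, and $T/\log^2T$ for $\theta=1$. These rates persist for small $\lambda>0$ when $\theta\le3/4$. In particular, TISO attains logarithmic regret under the assumptions that Zaman et al. use for its recursive variant. In contrast, the $O(\sqrt T)$ bound stated for its doubling schedule fails at $\lambda=0$ when the estimate is carried across windows.

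## I. Introduction

Causal relations among time series are often read off the coefficients of a vector autoregressive (VAR) model. For data that arrive sequentially, Zaman, Lopez Ramos, Romero, and Beferull-Lozano [1] proposed two estimators of these coefficients. TISO applies the composite-objective iteration of [2] to the squared prediction error with a group-lasso penalty. Without the penalty, it is the least mean squares (LMS) filter. TIRSO applies the same iteration to an exponentially weighted loss.

The regret bound stated in [1] for TISO is $O(\sqrt T)$ and assumes a well-conditioned cumulative sample covariance. For TIRSO, an $O(\log T)$ bound is obtained when the exponentially weighted covariance is well conditioned. The authors note that they could not obtain the latter bound for TISO, whose losses are not strongly convex. These results differ in both the algorithm and the assumption, so it is unclear which difference matters.

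The regret of gradient methods for the square loss has a long history. A constant step tuned to the horizon gives $O(\sqrt T)$ regret [3], but the matching lower bound in [3] needs a large dimension. In fixed dimension, second-order forecasters attain $O(\log T)$ [4], [5], and this order cannot be improved [6], [7]. Gradient descent attains it for strongly convex losses [8], and for some other losses when the data have a stochastic component [9]. None of these results identifies the best regret of a gradient method on arbitrary data with prescribed excitation.

Two other lines of work supply ingredients for our constructions. Orabona and Pál [10] showed that mirror descent with decreasing steps can fail for linear losses on unbounded domains; see also [11]. Their mechanism is to move the iterate while steps are large and exploit it once they are small. Their examples concern particular step sizes and involve neither curvature nor excitation. In adaptive filtering and control, it is known that LMS can drift without excitation [12] and that rotating regressors slow down gradient estimators [13]. Excitation over growing windows is studied in [14]. These works address stability and decay rates rather than regret.

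This paper determines what step-size tuning can achieve in TISO. Excitation is measured by an exponent $\theta\in[0,1]$. The assumption used in [1] for TIRSO implies the case $\theta=0$, and the one used for TISO is equivalent to $\theta=1$. For bounded data, the rates are as follows.

| Excitation | Known horizon | One rule for all horizons |
|---|---|---|
| $0\le\theta\le1/2$ | $\log T$ | $\log T$ |
| $1/2<\theta<1$ | $T^{1-1/(2\theta)}$ | $T^{2\theta-1}$ |
| $\theta=1$ | $\sqrt T$ | $T/\log^2T$ |

- **(R1)** Explicit step sizes attain every entry. This holds for all $\lambda\ge0$, except that the last entry is proved for $\lambda=0$.
- **(R2)** No deterministic nonincreasing rule improves on the first column, however it uses the data.
- **(R3)** No such rule improves on the second column simultaneously for all horizons, provided that $\lambda=0$ or $\theta\le3/4$. Not knowing the horizon then has a polynomial cost whenever $\theta>1/2$.
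- **(R4)** The logarithmic bound left open in [1] holds for TISO. On the other hand, for $\lambda=0$ under the assumptions of [1, Th. 2], no single rule guarantees $O(T^{1-\epsilon})$ regret for any $\epsilon>0$.

The lower bounds require $N\ge4$ time series, small enough $\lambda$, and particular excitation constants. The logarithmic lower bound and the $\sqrt T$ upper bound are of classical type and are included for completeness.

Sec. II describes the setting, Sec. III presents the results, and Sec. IV concludes. Proofs are in the appendices.

**Notation.** Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\succeq$ is the semidefinite order. Logarithms are natural and $\operatorname{sgn}(0)=1$.

## II. Preliminaries

### A. VAR Causality Graphs and Regret

Consider $N$ time series and a model order $P$. The vector $\mathbf g[t]\in\mathbb R^{NP}$ stacks the samples $y_{n'}[t-p]$ for $n'=1,\dots,N$ and $p=1,\dots,P$. Series $n$ is predicted by $\mathbf g^\top[t]\mathbf a$, where $\mathbf a$ consists of blocks $\mathbf a_{n'}\in\mathbb R^P$. A nonzero block represents an edge from $n'$ to $n$. The problem separates across nodes, so we fix $n$ and let
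$$
\ell_t(\mathbf a)=\tfrac12\big(y_n[t]-\mathbf g^\top[t]\mathbf a\big)^2,\qquad \Omega(\mathbf a)=\lambda\sum_{n'\ne n}\|\mathbf a_{n'}\|.
$$
Time is shifted so that estimation starts at $t=1$. The static regret of the estimates $\mathbf a[t]$ is
$$
R[T]=\sum_{t=1}^T(\ell_t+\Omega)(\mathbf a[t])-\inf_{\mathbf a}\sum_{t=1}^T(\ell_t+\Omega)(\mathbf a).
$$

### B. TISO and Step-Size Rules

TISO starts at $\mathbf a[1]=\mathbf 0$ and sets
$$
\mathbf a[t+1]=\operatorname{prox}_{\alpha_t\Omega}\big(\mathbf a[t]-\alpha_t\nabla\ell_t(\mathbf a[t])\big).
$$
The proximal map reduces the norm of each block $n'\neq n$ by $\alpha_t\lambda$, stopping at zero.

**Definition 1.** A *rule* chooses $\alpha_t>0$ as a deterministic function of all samples up to and including time $t$, in such a way that $\alpha_{t+1}\le\alpha_t$.

A rule may depend on any problem constants, including a target horizon. The constant, diminishing, doubling, and running-maximum step sizes of [1] are rules. So are step sizes that decrease with the accumulated squared gradient norms.

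## III. Theoretical Results

We keep the labels of [1] for the first three assumptions below and add a fourth. Let $\boldsymbol\Phi[t]=\gamma\boldsymbol\Phi[t-1]+(1-\gamma)\mathbf g[t]\mathbf g^\top[t]$, with $\gamma\in(0,1)$ and $\boldsymbol\Phi[0]=\sigma^2\mathbf I$.

- **A1.** *Bounded samples:* $y_{n'}^2[t]\le B_y$ for all $n'$ and $t$.
- **A2.** *Weighted covariance:* $\boldsymbol\Phi[t]\succeq\beta_2\mathbf I$ for all $t$, where $\beta_2>0$.
- **A4.** *Cumulative covariance:* $\sum_{\tau=1}^t\mathbf g[\tau]\mathbf g^\top[\tau]\succeq\beta_4t\,\mathbf I$ for all $t\ge T_m$, where $\beta_4>0$.
- **A5.** *Excitation with exponent $\theta\in[0,1]$:* for constants $w\geq1$ and $\beta>0$, and $W(s)=\lceil ws^\theta\rceil$,
$$
\sum_{\tau=s}^{s+W(s)-1}\mathbf g[\tau]\mathbf g^\top[\tau]\succeq\beta W(s)\mathbf I\qquad\text{for all }s\ge1.
$$

Under A1, $\|\mathbf g[t]\|^2\le L:=NPB_y$.

**Lemma 1.** *Assume A1. Then A2 implies A5 with $\theta=0$, A4 implies A5 with $\theta=1$, and A5 with any $\theta$ implies A4. In each case, the new constants depend only on the given constants.*

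*Proof:* See Appendix A.

Let $\mathcal Y_\theta$ be the set of sequences satisfying A1 and A5 with given $B_y,w,\beta$. For a given rule, let $\mathcal R[T]$ be the supremum of $R[T]$ over $\mathcal Y_\theta$.

### A. Achievable Regret

**Theorem 1.** *Fix $N,P,B_y,w,\beta,\theta$, and $\lambda\ge0$. The constants below may depend on these parameters.*

1. *Let $\theta<1$ and $1/\alpha_t=4L+\beta t/32$. Then $\mathcal R[T]=O(\log T)$ if $\theta\le1/2$, and $\mathcal R[T]=O(T^{2\theta-1})$ otherwise.*
2. *Let $\theta>1/2$ and let $T$ be known. Take $1/\alpha_t=4L+(\beta/32)\min\{t,\lceil T^{1/(2\theta)}\rceil\}$ if $\theta<1$, and $1/\alpha_t=4L+\sqrt T$ if $\theta=1$. Then $\mathcal R[T]=O(T^{1-1/(2\theta)})$.*
3. *Let $\theta=1$, $\lambda=0$, and $1/\alpha_t=4L\log^2(t+2)$. Then $\mathcal R[T]=O(T/\log^2T)$.*

*Proof:* See Appendix A.

### B. Lower Bounds

For the next two theorems, let $N\ge4$, $P\ge1$, and $B_y>0$. Appendix B specifies positive constants $w,\beta,\lambda_0$ that depend only on $N,P,B_y$. The set $\mathcal Y_\theta$ is defined with these $w$ and $\beta$.

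**Theorem 2.** *For every $\theta\in[0,1]$ there are $c,T_0>0$ such that, for every $\lambda\in[0,\lambda_0]$, every rule, and every $T\ge T_0$,*
$$
\mathcal R[T]\ge\begin{cases}c\log T,&\theta\le1/2,\\ c\,T^{1-1/(2\theta)},&\theta>1/2.\end{cases}
$$

*Proof:* See Appendix C.

Theorem 2 allows a different rule for each $T$. A single rule must do worse at infinitely many horizons.

**Theorem 3.** *Let $\theta>1/2$. Assume that either $\lambda=0$, or $\lambda\le\lambda_0$ and $\theta\le3/4$. Let $\phi(T)=T^{2\theta-1}$ if $\theta<1$, and $\phi(T)=T/\log^2T$ if $\theta=1$. Then every rule satisfies*
$$
\limsup_{T\to\infty}\ \mathcal R[T]/\phi(T)>0.
$$

*Proof:* See Appendix D.

The exponents can be understood informally as follows. Moving the estimate a distance $r$ from the comparator with step $\alpha$ gives the algorithm an advantage of about $r^2/(2\alpha)$. Moving it back with a smaller step costs the algorithm more than that.

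Excitation would seem to expose the displacement in the meantime. However, a regressor orthogonal to the displacement does not expose it, and its label can rotate the displacement by an angle of about $\alpha/r$. Such regressors sweep a plane in about $r/\alpha$ samples. Hence A5 permits $r\approx\alpha t^\theta$, and halving the step can cost about $\alpha t^{2\theta}$.

Steps much smaller than $1/t$ cause large regret for another reason, so this cost is of order at least $t^{2\theta-1}$. A rule that knows the horizon can avoid the late reductions by freezing its step. A rule for all horizons cannot.

### C. Consequences for the Existing Bounds

**Corollary 1.**

1. *Under A1 and A2, TISO with suitable steps has $O(\log T)$ regret for every $\lambda\geq0$.*
2. *Let $N\ge4$, and assume A1 and A4 with suitable constants. For $\lambda\le\lambda_0$, the optimal worst-case regret at a known horizon is of order $\sqrt T$. For $\lambda=0$, no single rule has worst-case regret $o(T/\log^2T)$.*
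3. *In the setting of part 2, fix any data-independent nonincreasing step sizes. There is no $C$ such that $R[T]\le C\sqrt T$ for all large $T$, all such sequences, and all $\lambda>0$.*

*Proof:* Parts 1 and 2 follow from Lemma 1 and Theorems 1–3. For part 3, fix the sequence, the horizon, and a comparator. The regret against that comparator is continuous in $\lambda$. A uniform bound would therefore extend to $\lambda=0$, contradicting part 2. ∎

The bound in [1, Th. 2] has a constant that does not involve $\lambda$, and its statement does not reset the estimate between doubling windows. By Corollary 1, it does not hold in that form. Its proof applies a constant-step bound in each window as if the window started from a bounded estimate. Resetting the estimate to zero at each window restores $O(\sqrt T)$, by (1) below. We do not claim that the bound fails for a fixed $\lambda>0$.

**Remark.** For $\lambda=0$, the forecaster of [4], [5] has $O(\log T)$ regret on every $\mathcal Y_\theta$, because the hindsight solution is bounded. The polynomial rates above are therefore limitations of the TISO update, not of the estimation problem.

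## IV. Conclusions

With nonincreasing steps and under the conditions of Theorem 2, TISO can guarantee logarithmic regret exactly when the excitation exponent is at most $1/2$. For larger exponents, matching bounds were obtained for a known horizon. They were also obtained for an unknown horizon when $\lambda=0$ or $\theta\le3/4$. The unknown-horizon rate for fixed $\lambda>0$ and $\theta>3/4$ remains open. The lower bounds do not cover increasing steps, projections, resets, or TIRSO.

## Appendix A: Proofs of Lemma 1 and Theorem 1

Let $s_1=1$, $W_j=W(s_j)$, $s_{j+1}=s_j+W_j$, and $I_j=\{s_j,\dots,s_{j+1}-1\}$.

*Proof of Lemma 1:* Under A2, the sum of $\mathbf g\mathbf g^\top$ over any $w$ consecutive instants is at least $(\beta_2-\gamma^w\max\{L,\sigma^2\})\mathbf I$. This is positive for a large integer $w$.

Under A4, take $\theta=1$ and $w\ge\max\{1,T_m,2L/\beta_4\}$. The sum in A5 is then at least $(\beta_4W(s)-Ls)\mathbf I\succeq\frac12\beta_4W(s)\mathbf I$.

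Finally, $s_{j+1}\le(w+2)s_j$. For $t\ge W(1)$, the windows $I_j$ contained in $[1,t]$ therefore cover at least $t/(2w+4)$ instants. Summing A5 over them gives A4. ∎

*Proof of Theorem 1:* Below, $C$ denotes constants that depend only on the fixed parameters. Let $T$ be large and let $\mathbf a^*$ be the hindsight solution. Comparison with $\mathbf 0$ gives $\sum_t(\mathbf g^\top[t]\mathbf a^*)^2\le4B_yT$, so $\|\mathbf a^*\|\le C$ by Lemma 1. Write
$$
\boldsymbol\Delta_t=\mathbf a[t]-\mathbf a^*,\qquad \xi_t=\mathbf g^\top[t]\boldsymbol\Delta_t,\qquad \varepsilon_t=y_n[t]-\mathbf g^\top[t]\mathbf a^*,\qquad h_t=1/\alpha_t .
$$
Then $|\varepsilon_t|\le C$, and $\nabla_t:=\nabla\ell_t(\mathbf a[t])=(\xi_t-\varepsilon_t)\mathbf g[t]$. The optimality condition of the proximal step gives the standard inequality [2]
$$
\nabla_t^\top\boldsymbol\Delta_t+\Omega(\mathbf a[t+1])-\Omega(\mathbf a^*)\le\tfrac{h_t}2\big(\|\boldsymbol\Delta_t\|^2-\|\boldsymbol\Delta_{t+1}\|^2\big)+\tfrac{\alpha_t}2\|\nabla_t\|^2 .
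$$
Moreover, $\ell_t(\mathbf a[t])-\ell_t(\mathbf a^*)=\nabla_t^\top\boldsymbol\Delta_t-\xi_t^2/2$. Since $\alpha_t\le1/(4L)$, we have $\frac{\alpha_t}2\|\nabla_t\|^2\le C\alpha_t+\xi_t^2/4$. Summing and using $\Omega(\mathbf a[1])=0$ yields
$$
R[T]\le Ch_1+C\sum_{t=1}^T\alpha_t+\frac12\sum_{t=2}^T(h_t-h_{t-1})\|\boldsymbol\Delta_t\|^2-\frac14\sum_{t=1}^T\xi_t^2. \tag{1}
$$
This proves part 2 for $\theta=1$.

Let $\theta<1$, $b=\beta/32$, and $h_t=4L+b\min\{t,T'\}$, where $T'\le T$. Parts 1 and 2 correspond to $T'=T$ and $T'=\lceil T^{1/(2\theta)}\rceil$. Let $X_j$ be the sum of $\xi_t^2$ over $I_j\cap[1,T']$. For all large $j$, we have $W_{j+1}\le2W_j$ and $s_{j+1}\le2s_j$.

Take such a $j$ with $s_{j+1}\le T'$. Let $M_j$ be the maximum of $\|\mathbf a[t]-\mathbf a[s_j]\|$ over $(I_j\cup I_{j+1})\cap[1,T']$. Each update moves the estimate by at most $C\alpha_t(1+|\xi_t|)$, so
$$
M_j^2\le CW_js_j^{-2}(W_j+X_j+X_{j+1}).
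$$
By A5, $\beta W_j\|\boldsymbol\Delta_{s_j}\|^2\le2X_j+2LW_jM_j^2$. Consequently,
$$
\frac b2\sum_{t\in I_{j+1},\,t\le T'}\|\boldsymbol\Delta_t\|^2\le2bW_j\big(\|\boldsymbol\Delta_{s_j}\|^2+M_j^2\big)\le\frac{X_j}8+\frac{CW_j^2}{s_j^2}(W_j+X_j+X_{j+1}).
$$
Since $W_j/s_j\to0$, the factor $CW_j^2/s_j^2$ is at most $1/16$ beyond a fixed index. The earlier windows contribute a constant, because $\|\mathbf a[t+1]\|\le\|\mathbf a[t]\|+C$. After summing over $j$, the terms $X_j$ are absorbed by the last sum in (1). Thus
$$
R[T]\le C\Big(1+\log T'+\frac T{T'}+\sum_{t\le T'}t^{2\theta-2}\Big),
$$
which proves parts 1 and 2.

For part 3, expanding the update with $\lambda=0$ gives
$$
\|\boldsymbol\Delta_{t+1}\|^2\le\|\boldsymbol\Delta_t\|^2+2\alpha_t|\varepsilon_t\xi_t|+2L\alpha_t^2\varepsilon_t^2 .
$$
Let $X=\sum_{t\le T}\xi_t^2$. By the Cauchy–Schwarz inequality, for $t\le T$,
$$
\|\boldsymbol\Delta_t\|^2\le C\Big(1+\frac{\sqrt{Xt}}{\log^2(t+2)}+\frac t{\log^4(t+2)}\Big).
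$$
Since $h_t-h_{t-1}\le C\log(t+2)/t$, inequality (1) becomes
$$
R[T]\le\frac{CT}{\log^2T}+\frac{C\sqrt{XT}}{\log T}-\frac X4 .
$$
Maximizing over $X$ completes the proof. ∎

## Appendix B: Construction of the Sequences

Scaling the data only rescales the steps, the losses, $\beta$, and $\lambda$, so we take $B_y=100$. Label the series so that $n=N$, and set
$$
Q=N(P+1),\qquad w=125Q,\qquad \lambda_0=\frac1{16Q},\qquad q=\sqrt3\,\lambda Q\le\frac19 .
$$
Fix a rule. Because it is deterministic, we can construct a sequence by reacting to its iterates. We call such a sequence a *play*.

### A. Frames and Rounds

Divide time into *frames* of $P+1$ instants, the first starting at $t=1$. Playing $(\mathbf x,y)\in\mathbb R^{N-1}\times\mathbb R$ in the frame that starts at $t$ means setting
$$
[y_1[t-1],\dots,y_{N-1}[t-1]]^\top=\mathbf x,\qquad y_N[t]=y.
$$
All other samples are zero. At instant $t$, the regressor equals $\mathbf x$ on the first lags of series $1,\dots,N-1$ and vanishes elsewhere. At the other instants of the frame, $y_N=0$ and the regressor vanishes on those entries.

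Let $\mathbf e=[1,1,1,0,\dots,0]^\top/\sqrt3$. Consider the plane of vectors supported on the first three coordinates and orthogonal to $\mathbf e$, with orthonormal basis $\mathbf b_1,\mathbf b_2$. A *round* consists of the following $N$ frames, in order:

1. an *anchor frame*, with $\mathbf x=\mathbf e$;
2. two *planar frames*, with $\mathbf x$ in the plane and $\|\mathbf x\|\le1$;
3. the frame $(\mathbf 0,1)$;
4. the frames $(\mathbf x,0)$, where $\mathbf x$ runs over the canonical vectors with indices $4,\dots,N-1$.

By induction, only the first-lag coefficients of series $1,2,3$ can become nonzero. Write them as $m\mathbf e+\mathbf z$, with $\mathbf z$ in the plane. The gradient vanishes except at the first instants of anchor and planar frames.

Let $\eta_k$ be the first step size in round $k$, and let $1/H_k$ be the last. Let $d_k=m-9$ at the start of round $k$, and let $\mathbf z_k$ be the value of $\mathbf z$ at its end. **The anchor label in round $k$ is always $9-\operatorname{sgn}(d_k)$.**

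Thresholding leaves $\mathbf z$ unchanged if $\lambda=0$, if $\mathbf z=\mathbf 0$, or if all three coefficients exceed the threshold. Call a play *decoupled* if one of these conditions holds at every instant. Then $\mathbf z$ changes only in planar frames, through
$$
\mathbf z\leftarrow\mathbf z+\alpha(y-\mathbf x^\top\mathbf z)\mathbf x.
$$
The planar vectors $\mathbf x$ chosen below depend on $\mathbf z$, which is already determined when they must be emitted. Lemma 5 verifies decoupling for all plays that we use.

### B. Choice of the Planar Frames

Group the rounds into consecutive *blocks*. A block starting at round $k$ has $2\lceil k^\theta\rceil$ rounds. Assign to the blocks the *targets* $\mathbf b_1$ and $\mathbf b_2$ alternately.

Write $\mathbf z=r\hat{\mathbf z}$ with $r=\|\mathbf z\|$, taking $\hat{\mathbf z}$ to be the target when $r=0$. The *gap* is the angle in $[0,\pi/2]$ between the lines spanned by $\hat{\mathbf z}$ and the target. A play uses the following modes, in order.

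**Idle.** Play $(\mathbf b_1,0)$ and $(\mathbf b_2,0)$. This keeps $\mathbf z=\mathbf 0$.

**Steering.** First play the *radial frame* $(\rho\hat{\mathbf z},1)$, where $\rho\in[-1,1]$ will be specified later. Its prediction is $\xi=\rho r$, and it maps $\mathbf z$ to $(r+\alpha\rho(1-\xi))\hat{\mathbf z}$. It does not increase the gap.

Then play the *turning frame* $(\mathbf x,y)$. Here $\mathbf x$ is a unit vector orthogonal to the current $\hat{\mathbf z}$, oriented so as to reduce the gap. In round $k$, take $y=\min\{1,H_{k-1}r\}$ if the gap exceeds $\pi/8$, and $y=0$ otherwise. The prediction is zero, and $r$ increases by an amount in $[0,\alpha]$. If the gap exceeds $\pi/8$, then $\mathbf z$ rotates by
$$
\arctan v\le\pi/4,\qquad v=\min\{\alpha/r,\ \alpha H_{k-1}\}. \tag{2}
$$

**Exit toward $\mathbf u\in\{\mathbf 0,\pm\mathbf b_1\}$.** Play $(\mathbf b_i,\,u_i-\operatorname{sgn}(z_i-u_i))$ for $i=1,2$, where coordinates refer to the basis $\mathbf b_1,\mathbf b_2$. This mode continues forever.

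Let $S_k(\mathbf u)$ be the sum of $\frac12(y-\mathbf x^\top\mathbf z)^2-\frac12(y-\mathbf x^\top\mathbf u)^2$ over the planar frames through round $k$. Let $D_k$ be the sum of $\max\{\xi,0\}$ over the radial frames through round $k$. Before the exit, planar labels lie in $[0,1]$, so
$$
S_k(\mathbf 0)\ge-D_k,\qquad S_k(\pm\mathbf b_1)\ge-D_k-3k. \tag{3}
$$
Each exit frame adds $|z_i-u_i|+\frac12|z_i-u_i|^2\ge0$ to $S(\mathbf u)$.

### C. Auxiliary Lemmas

**Lemma 2.** *There is $\beta>0$, depending only on $N$ and $P$, with the following property. If the gap is at most $\pi/8$ at every turning frame in the second half of a block, then the play belongs to $\mathcal Y_\theta$.*

*Proof:* All samples have magnitude at most $10$, so A1 holds. For $\mathbf v\in\mathbb R^{NP}$, let $\mathbf v_p\in\mathbb R^{N-1}$ collect the lag-$p$ entries of the first $N-1$ series, and let $v'_p$ be that of series $N$. Put $v'_0=0$ and $\mathbf v_{P+1}=\mathbf 0$.

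The contribution of a round to $\sum_t(\mathbf v^\top\mathbf g[t])^2$ is
$$
\Sigma=\sum_{\text{frames}}\ \sum_{p=0}^P(\mathbf v_{p+1}^\top\mathbf x+v'_py)^2 .
$$
The frame $(\mathbf 0,1)$ gives $\sum_p(v_p')^2\le\Sigma$. Therefore $\sum_{\text{frames}}\sum_p(\mathbf v_p^\top\mathbf x)^2\le(2+200N)\Sigma$.

Take one round from the second half of each of two consecutive blocks. If either is an idle or exit round, it contains $\mathbf b_1$ and $\mathbf b_2$. Otherwise, their turning vectors span lines at an angle of at least $\pi/4$. In both cases, the frames of the two rounds satisfy $\sum\mathbf x\mathbf x^\top\succeq\frac14\mathbf I_{N-1}$. The pair thus contributes at least $c_N\|\mathbf v\|^2$, for some $c_N>0$.

If instant $s$ lies in round $k$, the next two complete blocks end by round $k+124k^\theta$. They are therefore contained in the window of length $W(s)$ starting at $s$. They supply at least $k^\theta\ge s^\theta/Q$ disjoint pairs of rounds, which proves A5. ∎

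Fix this $\beta$, and define the nondecreasing function
$$
F(K)=1+\inf_{T>QK}\mathcal R[T].
$$

**Lemma 3.** *Consider a play in $\mathcal Y_\theta$ that either idles forever, with $\mathbf u=\mathbf 0$, or exits toward $\mathbf u$ no later than round $K+1$. Then*
$$
\frac13\sum_{k\le K}\eta_k\le\frac34\sum_{k\le K+1}|d_k|\le F(K)-S_K(\mathbf u).
$$

*Proof:* The anchor frame changes $m$ by $-\eta_k\operatorname{sgn}(d_k)(1+|d_k|)$. All thresholding operations in round $k$ together move $m$ by at most $q\eta_k$. Hence
$$
\eta_k\le\tfrac98(|d_k|+|d_{k+1}|),
$$
which gives the first inequality. It also follows that $m-9\ge-\frac98(|d_k|+|d_{k+1}|)$ throughout round $k$.

Use the comparator whose three active coefficients are $9\mathbf e+\mathbf u$. These are positive, so its penalty is $9\sqrt3\lambda$. The penalty of the estimate is at least $\sqrt3\lambda m$. The penalty difference over round $k$ is thus at least $-\frac18(|d_k|+|d_{k+1}|)$. Over the last, possibly incomplete, round it is at least $-9q\ge-1$, because $\Omega\ge0$.

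The anchor frame contributes $\frac12(1+|d_k|)^2-\frac12\ge|d_k|$ to the regret. Planar frames after round $K$ contribute nonnegatively, and the remaining squared errors cancel. For every $T>QK$, therefore,
$$
R[T]\ge\frac34\sum_{k\le K+1}|d_k|-1+S_K(\mathbf u).\qquad∎
$$

**Lemma 4.** *If a decoupled play exits toward $\mathbf u$ after round $k$, then for every $j\geq1$,*
$$
S_{k+j}(\mathbf u)-S_k(\mathbf u)\ge\tfrac1{16}\min\{H_k,j\}\,\|\mathbf z_k-\mathbf u\|^2 .
$$

*Proof:* Choose a coordinate whose initial deviation $p=|z_i-u_i|$ is at least $\|\mathbf z_k-\mathbf u\|/\sqrt2$. Track this deviation with its initial sign taken as positive. While its value $p'$ is at least $p/2$, each frame in that coordinate decreases it by at most $(1+p')/H_k$. The same frame contributes
$$
p'+\tfrac12(p')^2\ge\max\{p^2/8,\ p(1+p')/4\}.
$$
If the deviation falls below $p/2$ within $j$ rounds, the total contribution is at least $H_kp^2/8$. Otherwise, it is at least $jp^2/8$. ∎

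The next lemma is the main step. It shows that a rule with small regret must keep its steps large enough for the steering to satisfy A5.

**Lemma 5.** *Let a play idle through round $k_0$ and steer in rounds $k_0<k\le k_1$. Put $V_k=F(100k)+D_k$, and suppose that*
$$
V_k\le2^{-14}k^{2\theta-1}\qquad(k_0\le k\le k_1). \tag{4}
$$
*Suppose also that $\lambda=0$, or $\theta\le3/4$, or $\|\mathbf z_k\|\le1$ for $k_0\le k<k_1$. Then, for $k_0\le k\le k_1$, every exit after round $k$ produces a decoupled play in $\mathcal Y_\theta$, and*
$$
\text{(a) }\ \frac k{H_k}\le\sum_{i\le k}\eta_i\le3V_k,\qquad\text{(b) }\ H_k\le64k,\qquad\text{(c) }\ H_k\|\mathbf z_k\|^2\le16V_k .
$$
*If $k_1=k_0$, condition (4) may be replaced by $V_{k_0}\le2^{-14}k_0$.*

*Proof:* Apply Lemma 3 with $K=k_0$ to the play that idles forever. It shows that $\eta_i\le2^{-11}$ for $i\ge k_0/2$, and that $|d_i|\le1$ for some $i\in[k_0/2,k_0]$. The anchor update then preserves $|d_i|\le1$ in all later rounds, whatever the planar frames are. In particular, $m\ge7$ after round $k_0$.

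If also $\|\mathbf z\|\le3$, all three coefficients exceed $7/\sqrt3-3>1$, and hence exceed the threshold. A steering round that starts with $\|\mathbf z\|\le1$ keeps $\|\mathbf z\|\le2$. An exit that starts with $\|\mathbf z\|\le2$ keeps $\|\mathbf z\|\le3$, since each coordinate moves toward $u_i$ and overshoots by at most one step size. Thus $\|\mathbf z_{k-1}\|\le1$ ensures decoupling in round $k$ and in any exit after it.

We now prove by induction on $k$ the stated conclusions and, in steering rounds whose gap exceeds $\pi/8$, the additional bound
$$
v\ge4k^{-\theta}, \tag{5}
$$
with $v$ as in (2).

Suppose (5) holds in the earlier rounds. Consider a block starting at round $k'$. Its first half has indices below $2k'$. By (5) and $\arctan v\ge\pi v/4$, each turn in that half rotates $\mathbf z$ by at least $\pi/(2(k')^\theta)$ until the gap is at most $\pi/8$. A turn of at most $\pi/4$ cannot overshoot this range. The gap therefore enters the range within the first half and stays there. In the block where steering begins, the gap is zero from the outset. By Lemma 2, every exit after round $k$ gives a play in $\mathcal Y_\theta$.

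Exiting toward $\mathbf 0$, Lemma 3 and (3) give (a).

Next, choose $\mathbf u=\pm\mathbf b_1$ with $\|\mathbf z_k-\mathbf u\|\ge1$. Lemma 3 with $K=100k$, Lemma 4, and (3) give
$$
\tfrac1{16}\min\{H_k,99k\}\le V_k+3k\le4k .
$$
This proves (b). The same argument with $\mathbf u=\mathbf 0$ now proves (c).

By (b), (c), and (4),
$$
H_k\|\mathbf z_k\|\le32\sqrt{kV_k}\le k^\theta/4 .
$$
In the turning frame, $\alpha\ge1/H_k$ and $r\le\|\mathbf z_k\|$, so $\alpha/r\ge4k^{-\theta}$. Furthermore, (a) implies $H_{k-1}\ge k/(6V_k)$. Therefore
$$
\alpha H_{k-1}\ge\frac1{384V_k}\ge4k^{-\theta},
$$
and (5) follows.

Finally, (a) and (c) give $\|\mathbf z_k\|^2\le48V_k^2/k$. If $\theta\le3/4$, this is less than one by (4). Decoupling in the next round thus holds under each of the three alternative hypotheses. When $k_1=k_0$, there is no steering, and only $V_{k_0}\le2^{-14}k_0$ was used. ∎

## Appendix C: Proof of Theorem 2

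Let $\bar R=\max\{1,1+\mathcal R[T]\}$, which we may assume finite, and let $K=\lfloor T/(101Q)\rfloor$. Then $F(100k)\le\bar R$ for $k\le K$.

**The logarithmic bound.** We may assume $\bar R\le2^{-14}\sqrt T$. Apply Lemma 5 with $k_0=k_1=k$ for each integer $k\in[\sqrt T,K]$. Along the idle play, (b) gives $\eta_k\ge1/(64k)$. By (a),
$$
3\bar R\ge\sum_{\sqrt T\le k\le K}\frac1{64k},
$$
which is of order $\log T$.

**The polynomial bound.** Let $\theta>1/2$, and set
$$
k_0=\big\lceil(2^{23}\bar R)^{1/(2\theta-1)}\big\rceil,\qquad\delta=\sqrt{\bar R/k_0},\qquad j_0=\lceil256\,\delta k_0\rceil .
$$
Then $\delta^2\le2^{-23}$ and $j_0\le k_0$. It suffices to show that $K\le C\bar Rk_0$ for an absolute constant $C$, since this gives $\bar R\ge cT^{1-1/(2\theta)}$. We may therefore assume $K>2k_0$.

Idle through round $k_0$ and steer through round $K$, with
$$
\rho=\begin{cases}1,&r<\delta\text{ and }k\le k_0+j_0,\\-1,&r>1/2,\\0,&\text{otherwise.}\end{cases}
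$$
This ensures $D_k\le j_0\delta\le257\bar R$. Hence $V_k\le258\bar R$, and (4) holds.

The radius remains at most one, by induction. Indeed, a round starting with $r\le1/2$ increases it by at most two step sizes, each at most $2^{-11}$. If $r>1/2$, the radial frame reduces it by at least as much as the turning frame increases it. Lemma 5 thus applies through round $K$.

By (b), each frame with $\rho=1$ increases $r$ by at least $1/(2H_k)\ge1/(256k_0)$. The radius therefore reaches $\delta$ by round $k_0+j_0$. It never falls below $\delta$ afterward, because it decreases only from above $1/2$ and by at most two step sizes.

Now (c) gives
$$
H_K\le16\cdot258\,\bar R/\delta^2=4128\,k_0,
$$
and (a) gives $K\le774\,\bar RH_K$. This is the required bound. ∎

## Appendix D: Proof of Theorem 3

Suppose that the conclusion fails. Then $F(k)=o(\phi(k))$, since $F\ge0$ by Lemma 3. Put $C_1=2/(2\theta-1)$ and $\kappa=2^{-14}/(C_1+1)$, and define the decreasing sequence
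$$
\omega_k=\begin{cases}\kappa k^{2\theta-2},&\theta<1,\\ \kappa/\log k,&\theta=1.\end{cases}
$$
Then $F(k)=o(k\omega_k)$. Choose $k_0\ge3$ so large that, for all $k\ge k_0$,
$$
F(100k)\le k\omega_k,\qquad\sum_{k_0<i\le k}\omega_i\le C_1k\omega_k .
$$

**The main play.** Idle through round $k_0$. Then steer forever with $\rho=\min\{1,\omega_k/r\}$, taking $\rho=1$ when $r=0$. The radial prediction is $\xi=\min\{r,\omega_k\}$, so
$$
D_k\le C_1k\omega_k,\qquad V_k\le(C_1+1)k\omega_k. \tag{6}
$$
Thus (4) holds and Lemma 5 applies in every round after $k_0$. The radius is nondecreasing along this play.

Let $k\ge2k_0$. In each round $i\in(k/2,k]$, one of two things happens:

- If $r<\omega_i$, then $r$ increases by at least $1/(2H_k)$.
- Otherwise, $r^2$ increases by at least $2\alpha\omega_i(1-\omega_i)\ge\omega_k/H_k$.

One of these cases occurs at least $k/4$ times. Using (b),
$$
H_k\|\mathbf z_k\|^2\ge\min\Big\{\frac{k^2}{64H_k},\ \frac{k\omega_k}4\Big\}=\frac{k\omega_k}4. \tag{7}
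$$

**Removing the displacement.** For a large $k$, consider a second play that agrees with the main play through round $2k$. It then steers with $\rho=-\omega_{2k}/r$ as long as $r\ge\omega_{2k}$ at the start of a round. After that, it exits toward $\mathbf 0$. Since $D$ no longer increases, (6) and Lemma 5 continue to hold.

Each of these additional steering rounds adds at least $\omega_{2k}$ to $S(\mathbf 0)$. If there were $j=\lceil2k(C_1+1)\rceil$ of them, we could exit after round $2k+j$. Lemma 3 would then give
$$
F(2k+j)\ge j\omega_{2k}-D_{2k}\ge2k\omega_{2k},
$$
which is impossible for large $k$. The last steering round $k'$ therefore satisfies $k'\le C_2k$, where $C_2=2C_1+5$. By Lemma 3 and (b),
$$
S_{k'}(\mathbf 0)\le F(C_2k),\qquad H_{k'}\|\mathbf z_{k'}\|^2\le64C_2k\,\omega_{2k}^2. \tag{8}
$$

**The cost of decreasing the step.** A planar frame with prediction $\xi$ adds $-y\xi+\xi^2/2$ to $S(\mathbf 0)$. With its step size $\alpha$ held fixed, it changes $\|\mathbf z\|^2/(2\alpha)$ by at least $(y-\xi)\xi$. The quantity
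$$
S(\mathbf 0)+\frac{\|\mathbf z\|^2}{2\alpha}
$$
therefore loses at most $\xi^2/2$ in that frame. Whenever $1/\alpha$ increases, the quantity gains $\|\mathbf z\|^2/2$ times the increase.

This quantity starts at zero, and $\|\mathbf z\|\ge\|\mathbf z_k\|$ during rounds $k+1,\dots,2k$. Only radial frames have nonzero predictions before the exit. Summing through round $k'$ and using (8) gives
$$
(H_{2k}-H_k)\|\mathbf z_k\|^2\le2F(C_2k)+65C_2k\,\omega_{2k}^2+\sum_{k_0<i\le2k}\omega_i^2. \tag{9}
$$
The left-hand side involves only the main play. Hence (7) and (9) hold along that play for all large $k$.

**The case $\theta<1$.** The right-hand side of (9) is $o(k\omega_k)$. Dividing by (7) gives $H_{2k}/H_k\to1$, so $H_k=k^{o(1)}$. However, (a) and (4) give
$$
H_k\ge\frac k{3V_k}\ge k^{2-2\theta},
$$
a contradiction.

**The case $\theta=1$.** Here $C_1=2$, $C_2=9$, and $\kappa=2^{-14}/3$. For large $k$, the right-hand side of (9) is at most $600\kappa^2k/\log^2k$. Dividing by (7) gives
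$$
\frac{H_{2k}}{H_k}\le1+\frac{2400\kappa}{\log k}\le1+\frac{0.05}{\log k}.
$$
Multiplying over powers of two yields $H_{2^j}=O(j^{0.1})$. However, (a) and (6) give $H_{2^j}\ge j\log2/(9\kappa)$, again a contradiction. ∎

## References

[1] B. Zaman, L. M. Lopez Ramos, D. Romero, and B. Beferull-Lozano, "Online topology identification from vector autoregressive time series," arXiv:1904.01864.

[2] J. Duchi, S. Shalev-Shwartz, Y. Singer, and A. Tewari, "Composite objective mirror descent," in *Proc. COLT*, 2010.

[3] N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth, "Worst-case quadratic loss bounds for prediction using linear functions and gradient descent," *IEEE Trans. Neural Netw.*, vol. 7, 1996.

[4] V. Vovk, "Competitive on-line statistics," *Int. Stat. Rev.*, vol. 69, 2001.

[5] K. S. Azoury and M. K. Warmuth, "Relative loss bounds for on-line density estimation with the exponential family of distributions," *Mach. Learn.*, vol. 43, 2001.

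[6] A. C. Singer, S. S. Kozat, and M. Feder, "Universal linear least squares prediction: Upper and lower bounds," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[7] P. Gaillard, S. Gerchinovitz, M. Huard, and G. Stoltz, "Uniform regret bounds over $\mathbb R^d$ for the sequential linear regression problem with the square loss," in *Proc. ALT*, 2019.

[8] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, vol. 69, 2007.

[9] D. Garber, "Logarithmic regret for online gradient descent beyond strong convexity," in *Proc. AISTATS*, 2019.

[10] F. Orabona and D. Pál, "Scale-free online learning," *Theor. Comput. Sci.*, vol. 716, 2018.

[11] H. Fang, N. J. A. Harvey, V. S. Portella, and M. P. Friedlander, "Online mirror descent and dual averaging: Keeping pace in the dynamic case," *J. Mach. Learn. Res.*, vol. 23, 2022.

[12] W. A. Sethares, D. A. Lawrence, C. R. Johnson, and R. R. Bitmead, "Parameter drift in LMS adaptive filters," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 34, 1986.

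[13] Y. Chitour, P. Mason, and D. Prandi, "Worst exponential decay rate for degenerate gradient flows subject to persistent excitation," *SIAM J. Control Optim.*, vol. 59, 2021.

[14] N. Barabanov and R. Ortega, "On global asymptotic stability of $\dot x=-\phi(t)\phi^\top(t)x$ with $\phi$ not persistently exciting," *Syst. Control Lett.*, vol. 109, 2017.
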